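# Logic programming: existential variables and the undecidability of goal bisimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goal of a function-free logic program may be seen as a process: its atoms are resolved independently, each step displays the label of the clause used, and existential variables act as local names. Without existential or local variables one obtains basic parallel processes, whose bisimilarity is decidable. We prove that existential variables destroy this decidability. There is a single function-free program with labelled clauses for which bisimilarity of goals is $\Pi^0_1$-complete. The arguments of its heads are distinct variables, so the result holds for lax and saturated bisimilarity alike. The labels must conceal some variables of the selected atom: for function-free programs whose labels display them all, we prove that lax bisimilarity is decidable. As a corollary of the first result, strong bisimilarity is undecidable in the polyadic $\pi$-calculus with recursion and guarded choice, even when there is no input, and so no communication.

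## 1. Introduction

Coalgebraic semantics treats a logic program as a transition system. It comes in a lax form, based on term-matching [1], and a saturated form, which takes account of all substitutions [2]. Komendantskaya and Power [3] related the two and then turned to *existential* variables, those that occur in the body of a clause but not in its head. They modelled them by Stark's name generation monad $\int$ [4], which they combined with the finite powerset and multiset monads $P_f$ and $M_f$. They proposed to understand logic programming as a local effect, determined by operations and equations as local state is [5]. They left recursion to future work.

That proposal raises a basic question. Once recursion is present, can the valid equations between goals be decided, or at least enumerated?

For equivalence of queries the answer is no, even without function symbols [6]. But coalgebra supplies a different equivalence, bisimilarity, which is much better behaved. The goals of a variable-free program are multisets of atoms, and a step replaces one atom by the body of a clause. These are the *basic parallel processes* of concurrency theory. Their bisimilarity is decidable [7, 8], and for each program it is generated by finitely many equations [9]. So the question is whether this survives the introduction of local variables.

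**Example 1.** The graph connectivity program GC is the leading example of [3]. We give each clause a label, written before the colon, which says what an observer sees when the clause is used. We also add a clause that reports each call to $\mathtt{edge}$.

1. $\mathit{same}(x):\ \mathtt{connected}(x,x)\gets$
2. $\mathit{path}(x,y):\ \mathtt{connected}(x,y)\gets\mathtt{edge}(x,z),\ \mathtt{connected}(z,y)$
3. $\mathit{ask}(x,y):\ \mathtt{edge}(x,y)\gets$

Each use of the second clause creates a variable, which the observer first meets when a label displays it. Goals therefore grow into graphs of unbounded size.

There are reasons to expect decidability. Under term-matching, resolving an atom never enables, disables or instantiates another. Bisimilarity is decidable for finite-state automata that generate names [10]. The nearby undecidability proofs have more machinery to work with: Petri nets can synchronise their tokens [11], and pushdown register automata can read names, store them on a stack and compare them [10].

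Nevertheless, our main result, Theorem 3, is that bisimilarity of goals is undecidable for one fixed function-free program. Its clauses never inspect their arguments. They merely create variables, pass them on, and display some of them. So no recursively enumerable set of axioms captures the bisimilarity of its goals.

The proof has two ideas. First, although the atoms of a goal cannot communicate, the bisimulation game can make them appear to do so. If one side has a surplus atom, the other side must answer it with an atom that the two sides have in common, and that answer can leave a new surplus atom. In this way the game can traverse a word that was written earlier. Second, two local variables can be exchanged so long as neither has been displayed. The exchange can be made to succeed exactly when the two variables are linked to equally many others, so it tests two unbounded numbers for equality. The main difficulty is that any atom may be resolved at any time, so both mechanisms must withstand interference.

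The labels in that program conceal some variables of the selected atom, whereas those of GC do not. Our second result, Theorem 2, shows that concealment is necessary. For function-free programs whose labels display every variable of the head, bisimilarity is decidable, with no restriction on existential variables.

We use several established ideas. The law that a replicated process absorbs a copy of itself is standard [12], and related phenomena appear as infinite norms in [8]. The use of the bisimulation game to write a word and then verify it is familiar, for instance from [10]. The undecidable problem from which we start is essentially Ibarra's [13], and the last step of our decidability proof is the finite basis method of [9]. The closest results known to us are those of [7, 8, 10], together with the study of Petri nets with name creation in [14] and Staton's equational presentation of logic variables without recursion [15]. None of them settles bisimilarity for parallel processes that create names but cannot communicate.

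We proceed as follows. Section 2 defines goals and their bisimilarity. Section 3 recalls the case without existential variables. Section 4 proves the decidability theorem and Section 5 the undecidability theorem. Section 6 draws the consequences for saturation, for axiomatisation and for the $\pi$-calculus.

## 2. Goals in logic programming

Signatures are finite and *function-free* throughout: a term is a variable or a constant.

**Definition 1.** A *program* is a finite set of labelled clauses
$$\ell:\ A\gets B_1,\dots,B_n .$$
Here $A,B_1,\dots,B_n$ are atoms, and the *label* $\ell$ is an atom, built from a separate stock of label symbols, whose variables occur in $A$. The program is *transparent* if every label contains all the variables of its head.

Different clauses may have the same label. That is how one hides predicate symbols and the choice of clause.

**Definition 2.** A *goal* is an expression $\exists\vec z.M$, where $M$ is a finite multiset of atoms. The variables $\vec z$ are *local* and the others are *free*. Goals are identified up to renaming and reordering of local variables and omission of unused ones. The *sum* $G+H$ is formed by renaming local variables apart and taking the union of the multisets.

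We write $\mathrm{fv}(G)$ for the set of free variables of $G$. In the notation of [3], the goals with free variables among $x_1,\dots,x_n$ form the set $(\int M_fAt)(n)$. The order of the functors matters. In [3], $\int$ is applied to individual atoms, which identifies the body of the second clause of GC with $\mathtt{edge}(x,z),\mathtt{connected}(w,y)$. We apply it to whole goals in order to retain sharing.

**Definition 3.** Let $\ell:A\gets B_1,\dots,B_n$ be a clause and let $G=\exists\vec z.(\theta A,M)$ for a substitution $\theta$ of terms for the variables of $A$. Extend $\theta$ by sending the existential variables of the clause to distinct new variables $\vec y$. Let $\vec u$ be the variables of $\vec z$ that occur in $\theta\ell$, and let $\vec z\,'$ be the rest. Then $G$ has the *step*
$$G\xrightarrow{(\vec u)\,\theta\ell}\exists\vec z\,'\vec y.(\theta B_1,\dots,\theta B_n,M).$$
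The step *displays* the variables of $\theta\ell$ and *releases* the variables $\vec u$. We call $(\vec u)\,\theta\ell$ its *action*.

This is term-matching resolution with free selection of atoms. A released variable is free from then on.

**Example 2.** In GC we have
$$\mathtt{connected}(x,y)\xrightarrow{\mathit{path}(x,y)}\exists z.(\mathtt{edge}(x,z),\mathtt{connected}(z,y))\xrightarrow{(z)\,\mathit{ask}(x,z)}\mathtt{connected}(z,y).$$
The next step displays $z$ again, so the observer can detect that $z$ was shared.

**Definition 4.** A *bisimulation* is a symmetric relation $\mathcal R$ on goals with the following property. If $G\mathrel{\mathcal R}H$ and $G\xrightarrow{\alpha}G'$, where the released variables are free in neither $G$ nor $H$, then $H\xrightarrow{\alpha}H'$ for some $H'$ with $G'\mathrel{\mathcal R}H'$. *Lax bisimilarity*, or simply *bisimilarity*, is the largest bisimulation. We denote it by $\sim$.

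As usual, $\sim_0$ relates all goals, and $G\sim_{n+1}H$ if each can answer the steps of the other with results related by $\sim_n$.

**Proposition 1.** *Each $\sim_n$ is a decidable equivalence relation, preserved by sums and by permutations of variables. Moreover, $\sim\ =\bigcap_n\sim_n$.*

*Proof.* Permutations preserve steps, and hence each $\sim_n$. So it suffices to try one choice of names for the released variables, and those names may be chosen to avoid any given finite set. Up to that choice, a goal has finitely many steps. Decidability and transitivity follow by induction on $n$. So does preservation by sums, because a step of $G+K$ is a step of one summand that leaves the other unchanged. Finally, a goal has finitely many steps with a given action, so $\bigcap_n\sim_n$ is a bisimulation, and it contains every bisimulation. $\square$

It is convenient to read Definition 4 as a game in which nothing is renamed. A *position* consists of two multisets of atoms, called its *sides*, and a bijection $\beta$ between two finite sets of variables. The bijection records which variables of the left side and of the right side stand for the same free variable. All other variables are local. For two given goals, $\beta$ is initially the identity on their free variables.

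In each round, Attacker resolves an atom on one side and Defender resolves an atom on the other. The two labels must have the same symbol and the same constants in the same places. The pairs of corresponding variables are added to $\beta$, which must remain a bijection. A player who cannot move loses, and Defender wins every infinite play. Two goals are bisimilar exactly when Defender has a winning strategy.

## 3. Bisimilarity for logic programs without existential variables

Suppose that a program has no existential variables and that two goals have no local variables. Then only finitely many atoms and actions occur in their derivations. Taking each atom as a process constant, we obtain two basic parallel processes, and so the following is known.

**Theorem 1** [7]. *For programs without existential variables, bisimilarity of goals without local variables is decidable.*

One feature of this case will be central later. In the body of a clause, we write $\star$ for a copy of the head. A clause containing $\star$ can be used again and again on the same atom.

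**Example 3.** Consider the clauses
$$a:\ \mathtt q\gets\mathtt f\qquad\qquad a:\ \mathtt s\gets\star,\ \mathtt f,\ \mathtt r$$
and a position with sides $R+\mathtt q$ and $R$, where $R$ contains $\mathtt s$. We call $R$ the *common part* and $\mathtt q$ the *surplus atom*. If Attacker resolves $\mathtt q$, then Defender can resolve $\mathtt s$, and the sides become
$$R+\mathtt f\qquad\text{and}\qquad R+\mathtt f+\mathtt r .$$
The surplus atom is now $\mathtt r$, on the opposite side, and the common part has acquired $\mathtt f$. If several clauses like the second are available, Defender chooses among them.

Thus the surplus atom behaves like the control state of a machine that reads the common part and adds to it. Without existential variables, that machine has only finitely many different atoms to read and write.

## 4. Bisimilarity for transparent logic programs

Fix a transparent program. We shall show that the bisimilarity of two goals is determined by their restrictions to sets of boundedly many free variables.

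Call an atom *dead* if it matches no head. A dead atom can never be resolved, so deleting it yields a bisimilar goal. Throughout this section we delete dead atoms, both from the initial goals and after every step.

Say that two occurrences of atoms in a goal are adjacent if they share a local variable. The connected classes are the *components* of the goal, and every goal is uniquely the sum of its components. Let $m\geq1$ be at least the length of every body, and let $\mathcal G_m$ be the set of goals, without dead atoms, whose components have at most $m$ atoms each.

The set $\mathcal G_m$ is closed under sums. It is also closed under steps. Indeed, by transparency all variables of the selected atom are free after the step, so the new atoms share no local variable with the old ones.

**Lemma 1.** *Suppose that $G\xrightarrow{\alpha}G'$ and $H\xrightarrow{\alpha}H'$ with $G'\sim H'$, where the released variables are free in neither $G$ nor $H$. Let $C$ and $D$ be the components of $G$ and $H$ that contain the selected atoms. Then $\mathrm{fv}(C)=\mathrm{fv}(D)$.*

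*Proof.* Let $y\in\mathrm{fv}(C)$. Choose distinct occurrences $A_0,\dots,A_j$ in $C$ such that $A_0$ is the selected atom, consecutive occurrences are adjacent, and $A_j$ contains $y$. None of them is dead. So we can resolve $A_1,\dots,A_j$ in turn in $G'$, giving entirely new names to released variables. As $G'\sim H'$, the goal $H'$ can perform the same sequence of actions.

Write $H=D+H_0$. For $i\geq1$, the step that resolves $A_i$ displays a variable that $A_i$ shares with $A_{i-1}$ and that was local in $C$. That variable was released earlier in the sequence, so it does not occur in $H_0$. Hence none of the answering steps selects an atom of $H_0$. The whole sequence, starting with $\alpha$, is therefore performed by $D$ alone.

Its last action displays $y$, and no action in it releases $y$. So $y\in\mathrm{fv}(D)$. The reverse inclusion follows by symmetry. $\square$

For a finite set $W$ of variables, let $G|_W$ be the sum of those components $C$ of $G$ for which $\mathrm{fv}(C)\subseteq W$.

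**Lemma 2.** *If $G\sim H$, then $G|_W\sim H|_W$.*

*Proof.* We show that the pairs $(G|_W,H|_W)$ with $G\sim H$ form a bisimulation. Take a step of $G|_W$. After a permutation, we may assume that its released variables $\vec u$ are new to $G$, $H$ and $W$.

The step is also a step $G\to G'$, and so has an answer $H\to H'$ with $G'\sim H'$. By Lemma 1, the answering component lies in $H|_W$. The results of the two steps, taken in the restricted goals, are $G'|_{W\cup\vec u}$ and $H'|_{W\cup\vec u}$. $\square$

Let $k$ be $m$ times the greatest arity of a predicate symbol, so that each component has at most $k$ free variables. By a *congruence* we mean an equivalence relation on $\mathcal G_m$ that is preserved by sums.

**Lemma 3.** *Let $\equiv$ be a congruence. If $G|_W\equiv H|_W$ whenever $|W|\leq k$, then $G\equiv H$.*

*Proof.* For a family $\mathcal D$ of sets of variables, let $G_{\mathcal D}$ be the sum of the components $C$ of $G$ with $\mathrm{fv}(C)\in\mathcal D$. We prove that $G_{\mathcal D}\equiv H_{\mathcal D}$ for every finite family $\mathcal D$ that is closed under subsets and whose members have size at most $k$. For sufficiently large $\mathcal D$, that is the result.

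We use induction on $|\mathcal D|$, the empty case being trivial. Let $W$ be maximal in $\mathcal D$. Put $\mathcal D'=\mathcal D\setminus\{W\}$, and let $\mathcal E\subseteq\mathcal D'$ consist of the proper subsets of $W$. The induction hypothesis applies to both $\mathcal D'$ and $\mathcal E$. Hence
$$
\begin{aligned}
G_{\mathcal D}=G_{\mathcal D'}+G_{\{W\}}
&\equiv H_{\mathcal D'\setminus\mathcal E}+H_{\mathcal E}+G_{\{W\}}\\
&\equiv H_{\mathcal D'\setminus\mathcal E}+G_{\mathcal E}+G_{\{W\}}
=H_{\mathcal D'\setminus\mathcal E}+G|_W\\
&\equiv H_{\mathcal D'\setminus\mathcal E}+H|_W=H_{\mathcal D}.\qquad\square
\end{aligned}
$$

For a set $B$ of pairs of goals in $\mathcal G_m$, let $\langle B\rangle$ be the least congruence that contains $B$ and is preserved by permutations of variables. We use Rédei's theorem [16], which says that every congruence on a finitely generated commutative monoid is finitely generated.

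**Theorem 2.** *For a transparent function-free program and any $m$ as above, bisimilarity on $\mathcal G_m$ equals $\langle B\rangle$ for some finite $B$. Given such a program and any two goals, it is decidable whether they are bisimilar.*

*Proof.* Fix $k$ variables. There are finitely many components of size at most $m$ whose free variables lie among them, so the goals built from those components form a finitely generated commutative monoid. By Rédei's theorem, the restriction of $\sim$ to that monoid is generated by a finite set $B$.

By Proposition 1, $\langle B\rangle$ is contained in $\sim$. Conversely, let $G\sim H$. By Lemma 2 and a permutation, $(G|_W,H|_W)\in\langle B\rangle$ whenever $|W|\leq k$. By Lemma 3, $(G,H)\in\langle B\rangle$.

For decidability, take $m$ large enough that the given goals $G$ and $H$ lie in $\mathcal G_m$. Non-bisimilarity is semi-decidable by Proposition 1. To semi-decide bisimilarity, search for a finite $B$ such that

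- $(G,H)\in\langle B\rangle$, and
- for each pair in $B$, every step of either goal has an answer from the other with results related by $\langle B\rangle$.

These conditions are semi-decidable, as $\langle B\rangle$ is recursively enumerable and only finitely many steps need be checked. If $G\sim H$, the set $B$ found above satisfies them.

Conversely, suppose that $B$ satisfies them. If $\langle B\rangle\subseteq{\sim_n}$, the second condition gives $B\subseteq{\sim_{n+1}}$, and Proposition 1 then gives $\langle B\rangle\subseteq{\sim_{n+1}}$. By induction, $G\sim_nH$ for all $n$, and so $G\sim H$. $\square$

## 5. Bisimilarity for logic programs with concealed variables

We now drop transparency. Lemma 1 then fails, as an atom containing two variables can answer a step that mentions only one of them. That allows the surplus atom of Example 3 to travel along a chain of variables.

We start from the following problem. A *weighted automaton* $\mathcal A$ has a finite alphabet, a finite set of states, a set of initial states, one final state $f$, and a set of transitions $(p,c,d,q)$. Such a transition goes from $p$ to $q$, reads the letter $c$, and has weight $d\in\{-1,0,+1\}$. A word is *accepted* if it has a run of total weight $0$ from an initial state to $f$. The next lemma is a variant of a result of Ibarra [13].

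**Lemma 4.** *There is a weighted automaton $\mathcal A$ for which the set of words $v$ such that $\mathcal A$ accepts $vu$ for every word $u$ is $\Pi^0_1$-hard.*

*Proof.* Regard a two-counter machine as a finite graph with an initial and a halting vertex, each edge carrying an instruction $\mathit{inc}_j$, $\mathit{dec}_j$ or $\mathit{zero}_j$, where $j\in\{1,2\}$. By Minsky [17], there is such a machine for which the set of $n$ such that it halts from counter values $(n,0)$ is $\Sigma^0_1$-complete. Add a new initial vertex, with a loop $\lambda$ carrying $\mathit{inc}_1$ and an edge $\gamma$ to the old initial vertex carrying $\mathit{zero}_2$.

Take the edges as the alphabet. A word fails to be a halting computation from counter values $(0,0)$ exactly when at least one of the following holds.

1. It is not a path from the initial vertex to the halting vertex.
2. Some $\mathit{dec}_j$ is preceded by equally many $\mathit{inc}_j$ and $\mathit{dec}_j$.
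3. Some $\mathit{zero}_j$ is preceded by more $\mathit{inc}_j$ than $\mathit{dec}_j$.

The first condition is regular, so it is recognised with all weights $0$. For the second, an automaton guesses $j$ and the faulty letter. It gives weight $+1$ to each earlier $\mathit{inc}_j$, weight $-1$ to each earlier $\mathit{dec}_j$, and weight $0$ to every other letter. For the third it does the same, except that it gives weight $0$ to a non-empty set of the earlier $\mathit{inc}_j$, chosen nondeterministically.

Let $\mathcal A$ be the union of these automata, with a single final state arranged in the usual way. Then $\mathcal A$ accepts every extension of $\lambda^n\gamma$ exactly when the original machine does not halt from $(n,0)$. $\square$

We abbreviate the weights $\pm1$ to $\pm$.

**Definition 5.** For a weighted automaton $\mathcal A$, the program $P_{\mathcal A}$ has the clauses below, subject to the following conventions.

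- Every atom in a head or body has two further arguments, the variables $g_+$ and $g_-$ in that order, which we omit. Labels have only the arguments shown.
- Letters, states and transitions are used as label symbols. They are distinct from each other and from the remaining label symbols.
- The index $s$ ranges over $\{1,2\}$, $c$ over letters, $q$ over states, $d$ and $d'$ over $\{-,0,+\}$, and $e$ over $\{-,+\}$.
- There is one instance of each of Clauses 5–7 for every transition $\tau=(p,c,d,q)$.

$$
\begin{array}{rrl}
1.&c(a):&\mathtt{gen}_s(a)\gets\mathtt{node}_c(a,b,h),\ \mathtt{gen}_s(b)\\
2.&\mathit{stop}(a):&\mathtt{gen}_1(a)\gets\mathtt{walk}_f(a)\\
3.&\mathit{stop}(a):&\mathtt{gen}_2(a)\gets\\[6pt]
4.&q(b):&\mathtt{walk}_q(b)\gets\\
5.&q(b):&\mathtt{node}_c(a,b,h)\gets\star,\ \mathtt{take}_\tau(b,h)\\
6.&\tau(b):&\mathtt{take}_\tau(b,h)\gets\mathtt{flag}_d(b),\ \mathtt{link}_d(h)\\
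7.&\tau(b):&\mathtt{node}_c(a,b,h)\gets\star,\ \mathtt{flag}_d(b),\ \mathtt{link}_d(h),\ \mathtt{walk}_p(a)\\
8.&q(a):&\mathtt{root}(a)\gets\star,\ \mathtt{end}\qquad(q\text{ initial})\\[6pt]
9.&\mathit{fin}:&\mathtt{end}\gets\mathtt{mark}_+,\ \mathtt{alarm}\\
10.&\mathit{fin}:&\mathtt{root}(a)\gets\star,\ \mathtt{mark}_-,\ \mathtt{alarm}\\
11.&\mathit{fin}:&\mathtt{alarm}\gets\star,\ \mathtt{mark}_e,\ \mathtt{alarm}\\
12.&\mathit{show}(g_e):&\mathtt{mark}_e\gets\star\\
13.&\mathit{pair}(g_e,h):&\mathtt{link}_e(h)\gets\star,\ \mathtt{alarm}\\[6pt]
14.&\mathit{pair}(g_e,h):&\mathtt{node}_c(a,b,h)\gets\star,\ \mathtt{alarm},\ \mathtt{debt}\\
15.&\mathit{pay}:&\mathtt{debt}\gets\\
16.&\mathit{pay}:&\mathtt{node}_c(a,b,h)\gets\star,\ \mathtt{flag}_d(b),\ \mathtt{flag}_{d'}(b)\qquad(d\neq d')\\
17.&\mathit{test}_d(b):&\mathtt{flag}_d(b)\gets\star
\end{array}
$$

There is no clause for $\mathtt{link}_0$. For a word $v=c_1\cdots c_r$ and $s\in\{1,2\}$, put
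$$G_s(v)=\exists g_+g_-h_1\cdots h_r.\big(\mathtt{root}(a_0),\ \mathtt{node}_{c_1}(a_0,a_1,h_1),\dots,\mathtt{node}_{c_r}(a_{r-1},a_r,h_r),\ \mathtt{gen}_s(a_r)\big),$$
where $a_0,\dots,a_r$ are distinct free variables.

The intended play is as follows. By Clauses 1–3, Attacker extends $v$ to a word of his choice, recorded as a chain of nodes. By Clauses 4–8, used as in Example 3, Defender traces a run backwards along the chain. A transition of weight $\pm$ links the variable $h$ of its node to $g_\pm$. Clauses 9 and 10 then mark $g_+$ on one side and $g_-$ on the other. Defender must exchange those two variables, and Clauses 12 and 13 test whether they have equally many links.

The remaining clauses deal with interference, which can take two forms.

- Attacker might display $g_+$, $g_-$ or some $h$ prematurely. That creates $\mathtt{alarm}$, and Clause 11 then spares Defender the exchange.
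- He might create links of his own by Clauses 5–7, even after the exchange. An extra link gives its node a second flag. Clause 16 then allows Defender to pay any $\mathtt{debt}$, so that Clause 14 can stand in for every link.

We record three facts about a single side of a play from $G_1(v)$ and $G_2(v)$. Each follows by inspection of the clauses. We write $\mathtt{node}_{c_i}(a_{i-1},a_i,h_i)$ for the $i$th node.

- **(F1)** An atom with predicate $\mathtt{root}$, $\mathtt{node}$, $\mathtt{flag}$, $\mathtt{link}$, $\mathtt{mark}$ or $\mathtt{alarm}$, once present, remains present.
- **(F2)** Every $\mathtt{take}$ atom has the form $\mathtt{take}_\tau(a_i,h_i)$. Hence, if $\mathtt{link}_d(h_i)$ is present, so is $\mathtt{flag}_d(a_i)$.
- **(F3)** If $\mathtt{alarm}$ is absent, then no $\mathtt{mark}$ is present, and none of $g_+$, $g_-$ and the $h_i$ has been displayed.

**Proposition 2.** *If $\mathcal A$ does not accept $vu$, for some word $u$, then $G_1(v)\not\sim G_2(v)$.*

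*Proof.* Write $vu=c_1\cdots c_n$. Attacker resolves $\mathtt{gen}_1$ by Clause 1 for each letter of $u$, and then by Clause 2. Defender can answer only with $\mathtt{gen}_2$, using the same letters and then Clause 3. Give her new variables the same names as his. The sides are now $R+\mathtt{walk}_f(a_n)$ and $R$, where $R$ consists of the root and $n$ nodes, and $\beta$ is the identity on $\{a_0,\dots,a_n\}$.

Attacker now resolves the surplus atom in every round. The other side contains only $\mathtt{root}$, $\mathtt{node}$, $\mathtt{flag}$ and $\mathtt{link}$ atoms, so Defender's possible answers are as follows.

- Against $\mathtt{walk}_q(a_i)$ with $i\geq1$, she must use Clause 5 at the $i$th node, for a transition $\tau=(p,c_i,d,q)$. The surplus atom becomes $\mathtt{take}_\tau(a_i,h_i)$.
- Against $\mathtt{take}_\tau(a_i,h_i)$, she must use Clause 7 at the $i$th node, for the same $\tau$. The common part acquires $\mathtt{flag}_d(a_i)$ and $\mathtt{link}_d(h_i)$, and the surplus atom becomes $\mathtt{walk}_p(a_{i-1})$.
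- Against $\mathtt{walk}_q(a_0)$, she must use Clause 8, so $q$ must be initial. The surplus atom becomes $\mathtt{end}$.
- Against $\mathtt{end}$, she must use Clause 10.

If she has not yet lost, she has traced a run on $vu$ from an initial state to $f$. Let $d_1,\dots,d_n$ be its weights, and let $n_+$ and $n_-$ be the numbers of positive and negative ones. As $vu$ is not accepted, $n_+\neq n_-$.

On both sides, the flags and links are now exactly $\mathtt{flag}_{d_i}(a_i)$ and $\mathtt{link}_{d_i}(h_i)$ for $1\leq i\leq n$, and there is no $\mathtt{debt}$. One side, which we call $X_+$, has $\mathtt{mark}_+$ as its only mark. The other, $X_-$, has $\mathtt{mark}_-$ as its only mark.

Attacker resolves $\mathtt{mark}_+$, and Defender must resolve $\mathtt{mark}_-$. So $\beta$ pairs $g_+$ in $X_+$ with $g_-$ in $X_-$.

Choose $e$ such that $n_e>n_{-e}$. Attacker resolves the $n_e$ atoms $\mathtt{link}_e(h_i)$ of $X_e$ in turn. Each answer in $X_{-e}$ must display $g_{-e}$ together with some $h_j$, and these $h_j$ must be distinct because $\beta$ is a bijection. Clause 13 supplies only $n_{-e}$ such answers. So Defender either loses or uses Clause 14.

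As soon as she uses Clause 14, Attacker resolves the resulting $\mathtt{debt}$ in $X_{-e}$. There is no $\mathtt{debt}$ in $X_e$, so she must answer by Clause 16. That puts some $\mathtt{flag}_d(a_i)$ with $d\neq d_i$ into $X_e$. Attacker resolves it by Clause 17, and she has no answer. $\square$

**Proposition 3.** *If $\mathcal A$ accepts $vu$ for every word $u$, then $G_1(v)\sim G_2(v)$.*

*Proof.* We give a strategy for Defender in three stages. To *copy* a move is to use the same clause on the same atom of the other side, with the same new variables. In the first two stages, $\beta$ is an identity map.

*Stage 1.* The sides are $R+\mathtt{gen}_1(a)$ and $R+\mathtt{gen}_2(a)$. Defender copies every move in $R$, and answers Clause 1 by Clause 1 with the same letter and the same new variables. That preserves the form of the position. If the stage lasts for ever, she wins.

Otherwise, Attacker eventually uses Clause 2 or Clause 3, and she uses the other. The nodes now spell a word $c_1\cdots c_n$ that extends $v$, and no further nodes can be created. She chooses a run of total weight $0$ on that word, with transitions $\tau_i=(q_{i-1},c_i,d_i,q_i)$, with $q_0$ initial,  and with $q_n=f$.

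*Stage 2.* The sides are a common part $R$ and $R$ plus one surplus atom, in either order. The surplus atom runs through the list
$$\mathtt{walk}_{q_n}(a_n),\ \mathtt{take}_{\tau_n}(a_n,h_n),\ \mathtt{walk}_{q_{n-1}}(a_{n-1}),\ \dots,\ \mathtt{walk}_{q_0}(a_0),\ \mathtt{end}.$$
Defender copies every move in $R$. If Attacker resolves a surplus atom other than $\mathtt{end}$, she answers by the instance of Clause 5, 7 or 8 that produces the next atom of the list. That answer is available by (F1). Again, she wins if the stage lasts for ever.

Suppose that Attacker resolves the surplus $\mathtt{end}$. If $R$ contains $\mathtt{alarm}$, Defender uses Clause 11 with $e=+$. The sides are then identical, and she wins by copying. If $R$ does not contain $\mathtt{alarm}$, she uses Clause 10 and enters the last stage.

*Stage 3.* As the run has total weight $0$, there is an involution $\pi$ of $\{1,\dots,n\}$ with $d_{\pi(i)}=-d_i$ for all $i$. Let $\sigma$ be the involution of variables that exchanges $g_+$ with $g_-$, sends $h_i$ to $h_{\pi(i)}$, and fixes every $a_i$. Say that there is a *clash* if both $\mathtt{flag}_d(a_i)$ and $\mathtt{flag}_{d'}(a_i)$ are present for some $i$ and some $d\neq d'$.

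Defender maintains the following conditions.

- **(a)** $\beta$ is a restriction of $\sigma$.
- **(b)** Each side contains the root, the $n$ nodes, $\mathtt{alarm}$, and all the atoms $\mathtt{flag}_{d_i}(a_i)$ and $\mathtt{link}_{d_i}(h_i)$. Neither contains a $\mathtt{gen}$ atom.
- **(c)** The sides have the same multiset of $\mathtt{walk}$ and $\mathtt{take}$ atoms, and the same set of $\mathtt{flag}$ atoms.
- **(d)** One side contains $\mathtt{mark}_e$ if and only if the other contains $\mathtt{mark}_{-e}$.
- **(e)** If there is no clash, the sides have equally many copies of $\mathtt{debt}$.

These conditions hold on entry. Conditions (a) and (d) follow from (F3), condition (b) follows from the moves of Stage 2 and (F1), and conditions (c) and (e) hold because the sides differ only in their marks. By (F1), condition (b) is permanent, and so is any clash.

The conditions are symmetric in the two sides. So it suffices to consider each clause that Attacker might use on either one.

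- *Clauses 4–8, 16 and 17.* Defender copies the move. Its label displays at most one variable, which is some $a_i$ and so is fixed by $\sigma$. The two sides change in the same way, and marks and debts are unaffected.
- *Clauses 9–11.* The move adds some $\mathtt{mark}_e$. Defender adds $\mathtt{mark}_{-e}$ by Clause 11. The sides may then have different numbers of $\mathtt{end}$ atoms, which the conditions allow.
- *Clause 12, at $\mathtt{mark}_e$.* By (d), she can resolve $\mathtt{mark}_{-e}$, which displays $\sigma(g_e)$.
- *Clause 13, at $\mathtt{link}_e(h_i)$.* If there is no clash, then $e=d_i$ by (F2) and (b). She resolves $\mathtt{link}_{-e}(h_{\pi(i)})$, which is present by (b). If there is a clash, she uses Clause 14 at the $\pi(i)$th node with sign $-e$, and (e) is vacuous. In both cases she displays $\sigma(g_e)$ and $\sigma(h_i)$.
- *Clause 14, at the $i$th node with sign $e$.* She uses Clause 14 at the $\pi(i)$th node with sign $-e$. Each side gains one $\mathtt{debt}$.
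- *Clause 15.* If there is no clash, she copies the move, as (e) permits. If there is a clash, she uses Clause 16 with two flags that are already present, so the set of flags does not change.

In every case she has an answer, and conditions (a)–(e) are preserved. So she wins. $\square$

**Theorem 3.** *There is a function-free program with labelled clauses for which bisimilarity of goals is $\Pi^0_1$-complete, and so undecidable. The program has no constants, and the arguments of each head are distinct variables. Its predicates have arity at most five, and its labels have arity at most two.*

*Proof.* Take $P_{\mathcal A}$, with $\mathcal A$ as in Lemma 4. By Propositions 2 and 3, $G_1(v)\sim G_2(v)$ if and only if $\mathcal A$ accepts every extension of $v$. So bisimilarity is $\Pi^0_1$-hard. It lies in $\Pi^0_1$ by Proposition 1. $\square$

## 6. Saturation, equations and local names

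Lax and saturated semantics differ because substitution can enable new steps. In the spirit of [2], define *saturated bisimilarity* to be the largest bisimulation that is closed under substitution for free variables.

**Corollary 1.** *For the program of Theorem 3, saturated bisimilarity agrees with lax bisimilarity, and so it is also $\Pi^0_1$-complete.*

*Proof.* The arguments of each head are distinct variables, so whether a clause applies to an atom depends only on the predicate symbol. Hence, with local variables named apart from a substitution $\theta$, the steps of $\theta G$ are exactly the images under $\theta$ of the steps of $G$. It follows that the pairs $(\theta G,\theta H)$ with $G\sim H$ form a bisimulation. $\square$

For the same reason, matchers are most general unifiers for this program, so term-matching resolution agrees with SLD-resolution. The undecidability therefore arises where the theorem-proving and proof-search aspects of logic programming, as distinguished in [3], coincide.

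Theorem 2 gave a finite set of equations for every transparent program and every sufficiently large bound on the size of components. Without transparency, no effective proof system suffices.

**Corollary 2.** *For the program of Theorem 3, no proof system with a recursively enumerable set of theorems is sound and complete for bisimilarity of goals, whether lax or saturated.*

*Proof.* A $\Pi^0_1$-complete set is not recursively enumerable. $\square$

Finally, the relationship between logic variables and local names can be used in the opposite direction, to obtain a result about names.

**Corollary 3.** *Strong bisimilarity is undecidable for the fragment of the polyadic $\pi$-calculus generated by guarded choice of output prefixes, parallel composition, restriction and guarded recursive definitions.*

*Proof.* Treat the variables of the program of Theorem 3 as names and its label symbols as fixed channels. Rename variables so that all clauses for a predicate $p$ have the same head $p(\vec x)$. Define the process $p(\vec x)$ to be the sum of the terms
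$$\overline{l}\langle\vec w\rangle.\,\nu\vec y\,(B_1\mid\cdots\mid B_n),$$
one for each clause $l(\vec w):p(\vec x)\gets B_1,\dots,B_n$ with existential variables $\vec y$. Translate a goal $\exists\vec z.(A_1,\dots,A_n)$ as $\nu\vec z\,(A_1\mid\cdots\mid A_n)$.

There are no inputs, so there are no communications, and early and late bisimilarity agree. Up to structural congruence, the transitions of a translated goal [12] are the translations of its steps, with release of a variable corresponding to extrusion of a name. So the translation preserves and reflects bisimilarity. $\square$

## 7. Conclusions and Further Work

The goals of a function-free logic program combine choice, multisets and name generation. Without name generation, their bisimilarity is known to be decidable. We have shown that with it, bisimilarity is not even recursively enumerable, although no atom ever affects another. So an account of logic programming as a local effect cannot include an effective and complete axiomatisation of this equivalence for all recursive programs. We have also shown that lax bisimilarity remains decidable when each step displays all the variables of the selected atom, as happens in GC.

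Our results concern goals under free selection of atoms, rather than equality of the coinductive trees of [3]. The undecidability proof also relies on two features whose necessity we have not determined.

The first is that several atoms may share a variable that has not yet been displayed. The monad $P_fM_f\int$ of [3] does not record such sharing, so Theorem 3 does not apply to it. The traversal of a chain by Clauses 4–8 does not need that sharing, but the final exchange does. We do not know whether bisimilarity is decidable when every existential variable is displayed at its creation but may be concealed afterwards.

The second is that some atoms can never be resolved away. It remains open whether bisimilarity is decidable for function-free programs in which every atom has a derivation leading to the empty goal.
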